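# Finding the full symmetry group of an orthogonal array defining ILP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geyer, Bulutoglu, and Ryan [Discrete Optimization 32 (2019), 93–119] gave a method for computing the symmetry group $G^{\rm LP}$ of a linear program (LP). They applied it to the LP relaxation of the integer linear program (ILP) that defines the orthogonal arrays OA$(N,k,s,t)$, which yields a subgroup of the symmetry group of the ILP. We determine the symmetry group of the ILP itself whenever it is feasible. For $s\ge3$ and $1\le t<k$ the group is $S_s\wr S_k$, with the single exception of OA$(9,4,3,2)$. For $s=2$ it belongs to an explicit list, and four properties of the arrays decide which entry applies. In this case its order can be doubly exponential in $k$ while $|G^{\rm LP}|=2^kk!$. For general LPs, we correct the method of Geyer et al. and replace its double coset computations by one graph automorphism computation, so that $G^{\rm LP}$ can be found in quasipolynomial time.

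## 1. Introduction

Branch-and-bound with isomorphism pruning [16] uses a group of symmetries to avoid solving equivalent subproblems of an integer linear program (ILP)
$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad \mathbf A\mathbf x=\mathbf b,\quad \mathbf B\mathbf x\le\mathbf d,\quad \mathbf x\in\mathbb Z^n. \tag{1}$$
The largest group of variable permutations that it can use is the following.

**Definition 1.** The *symmetry group* of ILP (1) consists of the coordinate permutations that preserve the feasible set and the restriction of the objective function to it. The same group for the linear programming (LP) relaxation is denoted by $G^{\rm LP}$.

Computing the symmetry group of an ILP is NP-hard [17], so Geyer, Bulutoglu, and Ryan [10] worked with its subgroup $G^{\rm LP}$. For the ILP that defines orthogonal arrays (OAs), they identified $G^{\rm LP}$ with the automorphism group of a projection matrix. They also proved a lower bound on its order, and their computations suggested that the bound is attained. This was proved for $s=2$ and $t\le2$ in [1], and the general case is stated as a conjecture in [5]. The related theorem of Sei, Aoki, and Takemura [20] needs generic numbers of levels.

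These results do not limit the symmetries of the ILP, because integrality can impose equations that the relaxation does not satisfy. Bulutoglu [4] described the form of such equations, and Lee [13] showed that they occur. We find the group without having to determine all of these equations.

Our arguments concern overgroups of $S_s\wr S_k$. For $s\ge4$ these are controlled by a theorem of Muzychuk [18], which Jones [12] applied to distance graphs of Hamming spaces. Most of the work is therefore in the cases $s=2,3$. There we use a theorem of Li [14] that depends on the classification of finite simple groups. Related binary structures appear in the work of Muzychuk on fusions [19] and of De Winter and Korb on weak isometries [9]; we do not use those results.

In Section 2, we compute $G^{\rm LP}$ of any feasible LP from one graph. In Section 3, we reduce the problem for the OA defining ILP to a problem about a set of Hamming weights. Sections 4 and 5 contain the main results, Theorems 3 and 5. In Section 6, we compare the groups found with $G^{\rm LP}$. Section 7 states what remains open.

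## 2. A method for finding the symmetry group of an LP from one graph

As in [10], an LP is in *standard form* if it is feasible, has no redundant constraint, and has no inequality that is tight on the whole feasible set. Method 2 of [10] puts a feasible rational LP in this form in polynomial time.

**Remark 1.** Methods 3–5 of [10] return only permutations that preserve the rows of $[\mathbf B\,|\,\mathbf d]$, and this can lose symmetries. The LP with zero objective and constraints $x_1+x_2=1$, $0\le x_1\le1$ is in standard form. Interchanging its variables is a symmetry that does not preserve those rows, contrary to Lemma 2 of [10]. The OA results in [10] are not affected, since the inequalities there are invariant under all permutations.

The remedy is to normalize the inequalities modulo the equalities. The idea of encoding a projection matrix as a colored graph is taken from [3, 10].

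**Method 1.** Computing $G^{\rm LP}$ of a feasible rational LP.

1. **Put** the LP in standard form, with inequalities $\boldsymbol\beta_i^\top\mathbf x\le d_i$ for $i=1,\dots,m$.
2. **Compute** the orthogonal projection matrix $\mathbf Q$ onto ${\rm Null}(\mathbf A)$ and the solution $\mathbf a$ of $\mathbf A\mathbf a=\mathbf b$, $\mathbf Q\mathbf a=\mathbf 0$.
3. **Set** $(\mathbf u_i,\delta_i):=(\mathbf Q\boldsymbol\beta_i,\ d_i-\boldsymbol\beta_i^\top\mathbf a)/\|\mathbf Q\boldsymbol\beta_i\|_1$.
4. **Create** a vertex of color $(a_j,(\mathbf Q\mathbf c)_j,Q_{jj})$ for each variable $j$, and a vertex of color $\delta_i$ for each inequality $i$.
5. **Join** distinct variables $j,l$ by an edge of color $Q_{jl}$, and inequality $i$ to variable $j$ by an edge of color $(\mathbf u_i)_j$.
6. **Output** the automorphism group of this graph, restricted to the variables.

**Theorem 1.** *Method 1 returns $G^{\rm LP}$. Finding generators of $G^{\rm LP}$ is polynomial-time equivalent to graph isomorphism, and can be done in quasipolynomial time.*

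**Proof.** In standard form, the feasible set $\mathcal F$ has affine hull $\mathbf a+{\rm Null}(\mathbf A)$, and the inequalities correspond bijectively to its facets. In particular, $\mathbf Q\boldsymbol\beta_i\ne\mathbf 0$. A facet determines its inequality up to positive scaling and addition of equalities, and neither operation changes $(\mathbf u_i,\delta_i)$. Thus $\mathcal F$ determines $\mathbf Q$, $\mathbf a$, and the set of pairs $(\mathbf u_i,\delta_i)$. Conversely,
$$\mathcal F=\{\mathbf x\mid(\mathbf I-\mathbf Q)\mathbf x=\mathbf a,\ \ \mathbf u_i^\top\mathbf x\le\delta_i\text{ for all }i\}.$$
For a permutation matrix $\boldsymbol\Pi$, the data of $\boldsymbol\Pi\mathcal F$ are $\boldsymbol\Pi\mathbf Q\boldsymbol\Pi^\top$, $\boldsymbol\Pi\mathbf a$, and the pairs $(\boldsymbol\Pi\mathbf u_i,\delta_i)$. So $\boldsymbol\Pi$ preserves $\mathcal F$ exactly when it preserves these data. In that case
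$$\mathbf c^\top\boldsymbol\Pi\mathbf x-\mathbf c^\top\mathbf x=(\boldsymbol\Pi^\top\mathbf Q\mathbf c-\mathbf Q\mathbf c)^\top(\mathbf x-\mathbf a)$$
on the affine hull. The first factor on the right lies in ${\rm Null}(\mathbf A)$, so the objective is preserved exactly when $\boldsymbol\Pi$ fixes $\mathbf Q\mathbf c$. These are the conditions encoded by the graph.

The graph is built in polynomial time. Computing the automorphism group of a colored graph is equivalent to graph isomorphism, which is solvable in quasipolynomial time [2]. For the reverse reduction, take the zero objective and one inequality $x_i+x_j\le1$ for each edge $ij$ of a given graph. Each inequality defines a facet, so $G^{\rm LP}$ is the automorphism group of the graph. ∎

## 3. Orthogonal arrays and their weight sets

**Definition 2.** An OA$(N,k,s,t)$ is an $N\times k$ array over $\mathbb Z_s$ in which any $t$ columns contain each $t$-tuple in exactly $N/s^t$ rows.

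Let $X=\mathbb Z_s^k$, and let $x_z$ count the rows equal to $z\in X$. Up to row order, the OAs are the solutions of the ILP [6]
$$\min\ 0\quad\text{s.t.}\quad\sum_{z:\ z|_I=a}x_z=N/s^t\quad(|I|=t,\ a\in\mathbb Z_s^I),\qquad\mathbf x\in\mathbb Z_{\ge0}^X. \tag{2}$$
We omit the upper bounds $x_z\le p_{\max}$ of [6], which all solutions satisfy. **From now on $1\le t<k$, ILP (2) is feasible, and $G=G(N,k,s,t)$ is its symmetry group.**

The group $G$ contains the group $W=S_s\wr S_k$ of column and symbol permutations, which is the group of all Hamming isometries of $X$. We write $T$ for the group of translations of $X$.

For $y\in X$, let $|y|$ be its Hamming weight, and put
$$\chi_y(z)=e^{2\pi i\,y\cdot z/s},\qquad J_y(\mathbf x)=\sum_zx_z\chi_y(z),\qquad V_j={\rm Span}\{\chi_y: |y|=j\}.$$
We use two standard facts [8, 11]. An array has strength $t$ exactly when $J_y=0$ for $1\le|y|\le t$. The spaces $V_0,\dots,V_k$ are mutually orthogonal, pairwise non-isomorphic irreducible $W$-modules with sum $\mathbb C^X$.

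For any $D\subseteq\{0,\dots,k\}$, let $U_D=\bigoplus_{j\in D}V_j$ and $\widehat D=\{y:|y|\in D\}$. Let $G_D$ be the group of permutations of $X$ that preserve $U_D$. Equivalently, $G_D$ is the automorphism group of the orthogonal projection matrix $\mathbf P_D$ onto $U_D$. An invertible linear map of $X$ lies in $G_D$ exactly when its transpose preserves $\widehat D$.

**Definition 3.** The *weight set* of ILP (2) is the set of all $|y|$ such that $J_y(\mathbf x)\ne0$ for some solution $\mathbf x$.

**Lemma 1.** *If $D$ is the weight set, then the solutions span $U_D$ and $G=G_D$. Moreover, $G^{\rm LP}=G_{\{0,t+1,\dots,k\}}=G(s^{k-1},k,s,t)$.*

**Proof.** As in [4], the span of the solutions is $W$-invariant, so it is the sum of those $V_j$ that are not orthogonal to it. This sum is $U_D$, and hence $G\le G_D$. Conversely, the solutions are the non-negative integer vectors in $U_D$ with coordinate sum $N$, and $G_D$ preserves this set.

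The relaxation has a strictly positive feasible point, so its feasible set spans $U_{\{0,t+1,\dots,k\}}$, and the same argument applies. For $N=s^{k-1}$, the arrays $\{z:z_1+\dots+z_j=0\}$ put every $j>t$ in the weight set. ∎

In particular, for every $y\in\widehat D$ some solution has $J_y\ne0$.

**Lemma 2.** *The weight set contains $0$ and $t+1$, and none of $1,\dots,t$.*

**Proof.** We need an OA$(N,k,s,t)$ that does not have strength $t+1$, and we use induction on $k$. For $k=t+1$, take $N/s^t$ copies of $\{z:\sum z_i=0\}$. For $k>t+1$, we may suppose that a given solution has strength $t+1$. Its rows ending in $0$ give an OA$(N/s,k-1,s,t)$. By induction, some array with these parameters does not have strength $t+1$. Append each of the $s$ symbols to each of its rows. ∎

Whenever $D$ is as in Lemma 2, we have $V_0\subsetneq U_D\subsetneq\mathbb C^X$. So $G_D$ is not 2-transitive.

**Lemma 3.** *If $t=1$ and $N>2$, then $G=W$.*

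**Proof.** Copies of the array of constant rows have $J_y\neq0$ whenever $\sum y_i=0$. This gives all weights $j\ge2$ if $s\ge3$, and all even weights if $s=2$. For $s=2$ and odd $j\ge3$, take the four rows $(a,b,a+b,a,\dots,a)$, where $a,b\in\mathbb Z_2$, and add pairs of constant rows. Then $J_y=4$ for $y=e_1+\dots+e_j$.

So $G$ is the stabilizer of $V_1$. The projection onto $V_1$ has entries $s^{-k}((s-1)k-s|z-z'|)$. Hence $G$ preserves Hamming distance. ∎

We need the following consequence of Li's classification of primitive groups with an abelian regular subgroup.

**Theorem 2** (Li [14]). *Let $K$ be a primitive permutation group with a regular subgroup $\mathbb Z_p^d$, where $p$ is prime and $d\ge2$. Then one of the following holds:*

- *$K$ has a regular elementary abelian normal subgroup;*
- *$K$ contains the alternating group;*
- *$K\le S_m\wr S_l$ in product action, where $m^l=p^d$, $m\ge5$, and $l\ge2$.*

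In the last case, an element outside the base group $S_m^l$ fixes at most a fraction $1/m$ of the points. The base group preserves a partition into $m$ classes of size $m^{l-1}$.

## 4. The symmetry group of an OA$(N,k,s,t)$ defining ILP for $s\ge3$

**Theorem 3.** *Let $s\ge3$. Then $G(N,k,s,t)=S_s\wr S_k$ unless $(N,k,s,t)=(9,4,3,2)$. The group $G(9,4,3,2)$ consists of the maps $z\mapsto hz+w$ of $\mathbb F_3^4$ with $h^\top h=\pm I$, and it contains $S_3\wr S_4$ with index $6$.*

For $s\ge4$ we combine Lemma 2 with the following result.

**Theorem 4** (Muzychuk [18]). *Apart from itself and the one-class scheme, the Hamming scheme $H(k,s)$ has no fusion for $s>4$ and at most one for $s=4$.*

**Lemma 4.** *If $s\ge4$ and $t\ge2$, then $G=W$.*

**Proof.** Suppose $G\ne W$. The orbits of $G$ on $X\times X$ form a proper fusion of $H(k,s)$ with more than one class, so $s=4$. The matrix $\mathbf S$ with entries $(-1)^{|z-z'|}$ acts on $V_j$ as $(-1)^{k-j}2^k$. Thus $\mathbf I$, $\mathbf 1\mathbf 1^\top$, and $\mathbf S$ span the algebra of a two-class fusion. Since $k\ge3$, this is the fusion in Theorem 4.

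For the weight set $D$, the matrix $\mathbf P_D$ lies in this algebra. So membership of $j\ge1$ in $D$ depends only on the parity of $j$. This contradicts $t-1\notin D$ and $t+1\in D$. ∎

**Lemma 5.** *Let $s=3$ and $t\ge2$. Every element of $G$ has the form $z\mapsto hz+w$ with $h^\top h=\pm I$. If $G\ne W$, then $t=2$, $k\ge4$, and the weight set $D$ consists of multiples of $3$.*

**Proof.** Here $W=T\rtimes W_0$, where the monomial group $W_0$ is irreducible. So $W$ and $G$ are primitive. The group $W$ is generated by elements that fix a third of the points. In the last case of Theorem 2 it would therefore lie in the imprimitive base group, which is impossible.

Since $G$ is not 2-transitive, it has a regular normal 3-subgroup $T'$. The 3-group $T$ centralizes a non-identity element of $T'$, and $T$ is its own centralizer. So $T\cap T'\ne1$, and irreducibility gives $T=T'$. Thus $G$ is affine. Let $H\ge W_0$ be the group of transposes of its linear parts.

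The group $H$ contains no matrix $I\pm e_ie_j^\top$ with $i\neq j$. Otherwise it would contain ${\rm SL}_k(3)$, which does not preserve $\widehat D$.

Let $r=I+vf^\top\in H$ with $v,f\ne0$. Let $a$ have weight $1$ or $2$, and let $r'$ be the conjugate of $r$ by the orthogonal reflection in $a$, which belongs to $W_0$. Computing $r^{-1}r'$ in the first case and $r'r^{-1}$ in the second gives
$$f\cdot a=0\ne v\cdot a\ \Rightarrow\ I\pm af^\top\in H,\qquad v\cdot a=0\ne f\cdot a\ \Rightarrow\ I\pm va^\top\in H. \tag{3}$$
If $f$ and $v$ had different supports, two applications of (3) with unit vectors would put some $I\pm e_ie_j^\top$ in $H$. So the supports agree for every such $r$.

If $f\ne\pm v$, choose $i,j$ in the support with $f_i=v_i$ and $f_j=-v_j$, and put $a=v_ie_i-v_je_j$. Then $I\pm va^\top\in H$ by (3). So the support is $\{i,j\}$ and $f\cdot v=0$. Consequently, every reflection in $H$ is an orthogonal reflection $r_v=I+vv^\top/(v\cdot v)$.

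The set $\mathcal R=\{v:r_v\in H\}$ is $H$-invariant and contains all vectors of weight $1$ or $2$. For $h\in H$ and $v\in\mathcal R$, the matrix $hr_vh^{-1}$ is orthogonal. So $h^\top h$ commutes with $W_0$ and equals $\pm I$. This proves the first assertion.

Suppose that $\mathcal R$ has no other members. Then each $h$ preserves or interchanges the $2k$ vectors of weight $1$ and the $2k(k-1)$ vectors of weight $2$. Since $k\ge3$, we get $H=W_0$.

So if $G\neq W$, then $\mathcal R$ contains a vector $v$ of weight $w\ge4$ with $3\nmid w$. Choose $w'\in\{4,5\}$ congruent to $w$ modulo $3$, and obtain $v'$ by negating $w'$ non-zero entries of $v$. Then $r_v(v')=v'-v\in\mathcal R$ has weight $w'$. Also, $r_u(e_1)=e_1-u$ has weight $4$ for $u=e_1+\dots+e_5$. In either case $e_1+\dots+e_4\in\mathcal R$.

The corresponding reflection sends $(1,0,0,0,y')$ to $(2,1,1,1,y')$. Hence $j\in D\Leftrightarrow j+3\in D$ for $1\le j\le k-3$. Lemma 2 now gives $D\subseteq3\mathbb Z$ and $t=2$. ∎

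**Lemma 6.** *For $s=3$, $t=2$, and $k\ge4$, the weight set $D$ consists of multiples of $3$ if and only if $(N,k)=(9,4)$.*

**Proof.** Suppose that $k\ge5$ and $D\subseteq3\mathbb Z$. Choose $l\equiv2\pmod3$ with $5\le l\le k\le l+2$. By Lemma 2, some solution has $J_u\ne0$ for $u=e_1-e_2-e_3$. Evaluate on its rows the $l+2$ linear forms
$$e_1,\ \dots,\ e_l,\qquad w=e_1+\dots+e_l,\qquad w+e_1.$$
A non-trivial combination of at most two of these has weight $1$, $2$, $l-1$, or $l$, and none of these weights is in $D$. So the new array has strength $2$. Now
$$u=w+e_2+e_3-e_4-\dots-e_l$$
involves exactly $l$ of its columns. Keeping $k$ columns that include these shows that $l\in D$, a contradiction.

Let $k=4$. Every OA$(9,4,3,2)$ is isomorphic to the tetracode, which is self-dual and has weights $0$ and $3$. So $D=\{0,3\}$ for $N=9$. Next, adding the three constant vectors to each of
$$0000,\quad0012,\quad0101,\quad0210,\quad0221,\quad0122$$
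gives an OA$(18,4,3,2)$ with $J_{(1,1,2,2)}=9$. Adjoining copies of the tetracode shows that $4\in D$ for every feasible $N\ge18$. ∎

For OA$(9,4,3,2)$ we have $\widehat D=\{y:y\cdot y=0\}$, which is preserved by every $h$ with $h^\top h=\pm I$. There are $2|{\rm O}_4^+(3)|=2304=6|W_0|$ such matrices. Theorem 3 now follows from Lemmas 3–6.

## 5. The symmetry group of an OA$(N,k,2,t)$ defining ILP

In this section $X=\mathbb F_2^k$. Let $E$ and $O$ be the sets of vectors of even and odd weight. A *pair* is a set $\{z,z+\mathbf 1\}$, and $\bar X=X/\langle\mathbf 1\rangle$ is the space of pairs.

**Remark 2.** If $N=2$, the solutions are the pairs, so $G=S_2\wr S_{2^{k-1}}$. If $t=k-1$, the weight set is $\{0,k\}$, so $G$ is the stabilizer $S_{2^{k-1}}\wr S_2$ of the partition $\{E,O\}$. By Lemma 3, only $2\le t\le k-2$ remains.

For non-zero $f,v$ with $f\cdot v=0$, let $\tau_{f,v}$ be the transvection $z\mapsto z+(f\cdot z)v$. The column swaps are $\sigma_{ij}=\tau_{e_i+e_j,\,e_i+e_j}$. Define
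$$\rho=\tau_{e_1,\,\mathbf 1+e_1},\qquad\rho^*=\tau_{\mathbf 1+e_1,\,e_1},\qquad\alpha=\begin{cases}\tau_{\mathbf 1,\mathbf 1}&k\text{ even},\\ \tau_{\mathbf 1+e_1,\,\mathbf 1+e_1}&k\text{ odd}.\end{cases}$$
The map $\rho$ is the operation $R_1$ of [10], and $\langle W,\rho\rangle$ is the OD-equivalence group $G(k)^{\rm OD}$ studied there. The map $\rho^*$ replaces the first column by the sum of all columns.

Given $D$, write $i\approx j$ if both or neither of $i,j$ belong to $D$. Taking transposes gives
$$\tau_{f,v}\in G_D\iff|y|\approx|y+f|\ \text{ whenever }v\cdot y=1. \tag{4}$$
In particular, $\rho\in G_D$ means that $j\approx j+1$ for all odd $j<k$. We consider four further conditions.

- **(F)** $D$ has no odd member.
- **(S)** $j\approx k-j$ for $0<j<k$.
- **(P)** $\rho^*\in G_D$; that is, $j\approx k+1-j$ for $1\le j\le k$.
- **(C)** $\alpha\in G_D$; that is, $j\approx k-j$ for odd $j$ if $k$ is even, and $j\approx k-j+(-1)^j$ for $0<j<k$ if $k$ is odd.

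For the weight set, (F) says that every solution is a *foldover*, meaning that $x_z=x_{z+\mathbf 1}$ for all $z$.

**Theorem 5.** *Let $2\le t\le k-2$. Put $\varepsilon=1$ for even $t$ and $\varepsilon=0$ for odd $t$. Then $G(N,k,2,t)$ is given by the first line of the table whose condition holds for the weight set.*

| Condition | $G(N,k,2,t)$ |
|---|---|
| (F) | $S_2\wr G(N/2,k-1,2,t-1)$, with base group $S_2^{2^{k-1}}$ |
| (S) | $(S_2^{k-1}\rtimes S_{k+\varepsilon})\wr S_2$ |
| (P) | $S_2^k\rtimes S_{k+1+\varepsilon}$ |
| (C) | $S_2^k\rtimes(S_k\times S_2)$ for even $k$, and $S_2^k\rtimes S_{k+1}$ for odd $k$ |
| none | $S_2^k\rtimes S_{k+\varepsilon}$ |

*The first and fourth lines apply only for odd $t$, so the recursion has at most one step. In the last three lines, $G$ is generated by $W$ and those of $\rho,\rho^*,\alpha$ that it contains.*

We first prove two lemmas about arrays. Then we find the linear symmetries, and show that all symmetries are affine unless (F) or (S) holds. The first lemma is known, and we include its short proof.

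**Lemma 7** (Butler [7]). *Every OA$(N,k,2,3)$ with $k>N/3$ is a foldover.*

**Proof.** Use the symbols $\pm1$. Two rows that agree in some column lie in an $N/2\times k$ submatrix $\mathbf M$ with orthogonal columns. Since $(N/2)\mathbf I-\mathbf M\mathbf M^\top$ is positive semidefinite, their inner product $p$ satisfies $|p|\le N/2-k<k$. So no row is repeated.

By strength $3$, the inner products of a row $r$ with the other rows satisfy $\sum p^2=Nk-k^2$ and $\sum p^3=-k^3$. If $-r$ is not a row, then $k^3\le(N/2-k)(Nk-k^2)$, which means $k\le N/3$. ∎

**Lemma 8.** *Let $k\ge7$, $2\le t\le k-2$, and $(N,t)\ne(8,2),(16,3)$. Then the weight set contains some $j$ with $0<j<k$ that is congruent modulo $4$ to one of $1,\dots,t$.*

**Proof.** For $t\ge4$, take $j=t+1$. Otherwise put $(n,m)=(N,k+1)$ if $t=2$, and $(n,m)=(N/2,k)$ if $t=3$. Let $\mathcal M$ be the set of $n\times m$ matrices over $\{\pm1\}$ with orthogonal columns. This set is non-empty: adjoin a constant column to a solution if $t=2$, and keep the rows ending in $+1$ if $t=3$. We have $4\mid n$ and $n\ge\max(m,12)$.

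For a set $S$ of columns, let $J_S$ be the sum of the entries of their product. It suffices to find a member of $\mathcal M$ with $J_S\ne0$, where $|S|\equiv2\pmod4$ and $|S|<m$. Indeed, for $t=3$, stacking the matrix on its negative gives $j=|S|$. For $t=2$, scale the rows so that a column in $S$ becomes constant, and delete that column. This gives $j=|S|-1$.

Suppose that there is no such matrix. Put $h=\lfloor(m-1)/2\rfloor$. Take $2h+1$ columns of some $\mathbf M\in\mathcal M$, signed so that the first row is positive. For subsets $S$ of these columns, our supposition gives
$$\sum_r{\rm Re}\prod_j(1+iM_{rj})=\sum_{|S|\text{ even}}(-1)^{|S|/2}J_S=\sum_{|S|\text{ even}}J_S=\frac12\sum_r\Big(\prod_j(1+M_{rj})+\prod_j(1-M_{rj})\Big).$$
Each term on the left is $\pm2^h$, and the right side is at least $2^{2h}$. Hence $n\ge2^h$.

We claim that $n$ is a sum of orders of Hadamard matrices, each at least $\max(m,12)$. For $m\le24$, this holds because Hadamard matrices of all orders $12,16,\dots,44$ exist. For $m\ge25$, the Sylvester and Paley constructions [11] give orders $p=2^a\in[m,2m)$ and $q=2(5^b+1)\in[m,5m)$. Here $\gcd(p,q)=4$ and
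$$pq/4<10(h+1)^2\le2^h\le n.$$
So $n$ is a non-negative integer combination of $p$ and $q$.

For a Hadamard matrix of order $p\ge12$, expanding $J_S^2$ over ordered pairs of rows gives
$$\sum_{|S|=6}J_S^2=p\binom p6-p(p-1)\binom{p/2}3=p(p-1)\binom{p/2}3\Big(\frac{(p-3)(p-5)}{15}-1\Big)>0.$$
Stack $m$ columns from each of the Hadamard matrices in the claim, with the first block containing six columns $S$ for which $J_S\ne0$. Negating one of these columns in the first block if necessary, we get a member of $\mathcal M$ with $J_S\ne0$. Since $6<m$, this is a contradiction. ∎

**Definition 4.** Let $k\ge5$ and $2\le t\le k-2$. A set $D\subseteq\{0,\dots,k\}$ is *admissible* for $(k,t)$ if it satisfies neither (F) nor (S), and the following hold.

1. It contains $0$ and $t+1$, and none of $1,\dots,t$.
2. If $t$ is even, then $\rho\in G_D$.
3. If $k\ge7$, it satisfies the conclusion of Lemma 8.

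For odd $t$, condition 1 gives $\rho\notin G_D$. For $k\ge7$, conditions 1 and 3 rule out the periodicity
$$j\approx j+4\quad\text{for all }1\le j\le k-5. \tag{5}$$

**Lemma 9.** *If $D$ is admissible, then every transvection in $G_D$ is a column swap or an $S_k$-conjugate of $\rho$, $\rho^*$, or $\alpha$.*

**Proof.** Let $\tau_{f,v}\in G_D$. We use the fact that the coordinate permutations of a non-constant vector span a space containing all even vectors.

Suppose that $f_i=f_j$ and $v_i\ne v_j$. Multiplying $\tau_{f,v}$ by its conjugate under $\sigma_{ij}$ gives $\tau_{f,e_i+e_j}\in G_D$. Let $f'$ be $f$ with entries $i,j$ deleted. Then $f'\ne0$, because $f\neq0$ and $f\cdot v=0$. By (4), $1+|y'|\approx1+|y'+f'|$ for all $y'\in\mathbb F_2^{k-2}$. If $f'=\mathbf 1$, this is (S). Otherwise it gives $j\approx j+2$ for $1\le j\le k-3$, and so $t-1\approx t+1$. Both are excluded. Hence $v\in\{\mathbf 1,f,f+\mathbf 1\}$.

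If $v=\mathbf 1\ne f$, then all odd weights are equivalent by (4), which gives (F). So $v=f$ or $v=f+\mathbf 1$. With $a=|f|$, condition (4) becomes
$$b+c\approx a-b+c\qquad(0\le b\le a,\ \ 0\le c\le k-a), \tag{6}$$
where $c$ is odd if $v=f+\mathbf 1$, while $b$ is odd and $a$ is even if $v=f$. Applying (6) to $(b,c)$ and to $(a-b-2,c+2)$ gives, under the same parity restrictions,
$$b+c\approx b+c+4\qquad(0\le b\le a-2,\ \ 0\le c\le k-a-2). \tag{7}$$

Let $v=f+\mathbf 1$. Then (6) gives (F) if $a=2$, and (S) if $a=k-2$. If $3\le a\le k-3$, then (7) gives (5), so $k=6$ and $a=3$. In that case (6) gives $1\approx4\approx5$ and $2\approx3$, contradicting $t+1\in D$. Thus $a\in\{1,k-1\}$, and we have a conjugate of $\rho$ or $\rho^*$.

Let $v=f$. If $4\le a\le k-3$, then $k\ge7$ and (7) gives (5), which is excluded. If $a=k-2\ge4$, then (7) gives $j\approx j+4$ for odd $j\le k-5$. Since (F) fails, $3\in D$, and so $t=2$. By (6), $1\approx k-3$, so $k\ge8$. Now $\rho\in G_D$ extends the periodicity to even $j$, and (5) holds again. Thus $a\in\{2,k-1,k\}$, and we have a column swap or a conjugate of $\alpha$. ∎

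**Lemma 10.** *Let $D$ be admissible, let $H$ be the group of linear maps in $G_D$, and let $\Sigma=H\cap\{\rho,\rho^*,\alpha\}$. Then $H=\langle S_k,\Sigma\rangle$, and one of the following holds:*

- *$\Sigma=\emptyset$ and $H=S_k$;*
- *$k$ is even, $\Sigma=\{\alpha\}$, and $H=S_k\times\langle\alpha\rangle$;*
- *$\Sigma$ is any other singleton and $H\cong S_{k+1}$;*
- *$k$ is even, $|\Sigma|=3$, and $H\cong S_{k+2}$.*

**Proof.** Two transvections $\tau_{f,v}$ and $\tau_{f',v'}$ commute if $f\cdot v'=f'\cdot v=0$. If both products are $1$, they generate a group $S_3$ whose third involution is $\tau_{f+f',v+v'}$. So for even $k$, any two of $\rho,\rho^*,\alpha$ generate the third.

For odd $k$, no two of them lie in $H$:

- $\rho$ and $\rho^*$ force $t$ to be even, and then $t\approx k+1-t\approx k-t\approx t+1$;
- $\rho$ and $\alpha$ give $j\approx j+1\approx k-j$ for odd $j\le k-2$, and hence (S);
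- $\rho^*$ and $\alpha$ give $j\approx k-1-j\approx j+2$ for odd $j\le k-2$, and hence (F).

Let $R=\langle S_k,\Sigma\rangle$. For even $k$, the map $\alpha$ commutes with $S_k$. For any other singleton $\{\xi\}$, the sequence $\xi,\sigma_{12},\dots,\sigma_{k-1,k}$ satisfies the Coxeter relations of $S_{k+1}$. For $|\Sigma|=3$, the sequence $\alpha,\rho,\sigma_{12},\dots,\sigma_{k-1,k}$ satisfies those of $S_{k+2}$. These representations are faithful because their images contain $S_k$. So $R$ is the group listed.

By Lemma 9, the transvections in $H$ are exactly the transpositions of $R$. Each element of $H$ permutes them by conjugation, and so induces an inner automorphism of $R$. Hence $H=R\,C_H(R)$. An invertible matrix that commutes with $S_k$ is $I$ or, for even $k$, $I+\mathbf 1\mathbf 1^\top=\alpha$. Therefore $H=R$. ∎

The only $S_k$-invariant subspaces of $X$ are $0$, $\langle\mathbf 1\rangle$, $E$, and $X$. For a group containing the translations and $S_k$, a block through $0$ is such a subspace. The same reasoning determines the possible blocks on $E$, on $\bar X$, and, for even $k$, on $\bar E=E/\langle\mathbf 1\rangle$.

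**Lemma 11.** *Let $k\ge5$, and let $Y$ be $X$, $E$, $\bar X$, or, for even $k$, $\bar E$. Let $K$ be a primitive group on $Y$ that contains the translations and the coordinate permutations. Then either $K$ contains the alternating group, and hence ${\rm AGL}(Y)$, or $K$ has a regular elementary abelian normal subgroup $T'$.*

*In the second case, each element of $T'$ changes each function $z_i+z_j$ by a constant. Thus $T'$ is the translation group if $Y=\bar X$, if $Y=\bar E$, or if $Y=E$ with $k$ odd.*

**Proof.** The fixed set of $\sigma_{ij}$ is $\{z:z_i+z_j=0\}$, which is half of $Y$. Suppose that the last case of Theorem 2 holds, so that $m\ge8$. The base group contains every conjugate of $\sigma_{ij}$. Hence it contains $S_k$ and the translations by the image $Y_0$ of $E$, which has index at most $2$ in $Y$.

The base group preserves a partition into $m$ classes of size at least $8$. After translating the partition, we may assume that the class of $0$ meets $Y_0$ in at least four points. This intersection is an $S_k$-invariant subspace, so it equals $Y_0$. That is impossible with $m\ge8$ classes of equal size.

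If $T'$ exists, then $K$ is affine for the vector space structure defined by $T'$. The fixed set of $\sigma_{ij}$ is a hyperplane for that structure. Each element of $T'$ therefore preserves this set or sends it to its complement. In the three cases listed, the functions $z_i+z_j$ span the dual of $Y$. ∎

**Lemma 12.** *If $D$ is admissible, then $G_D=T\rtimes H$.*

**Proof.** Let $\mathcal A=T\rtimes H$ be the group of affine elements of $G_D$. Put $T^*=T$ for odd $k$ and $T^*=T\langle\alpha\rangle$ for even $k$. We begin with three facts.

(a) *An element of $G_D$ that induces a translation of $\bar X$ lies in $T^*$.*

After composing with a translation, it has the form $z\mapsto z+\phi(z)\mathbf 1$. The functions $\phi:X\to\mathbb F_2$ that arise form a translation-invariant vector space containing the constants. By Lemma 9, the only non-zero linear form that this space can contain is $\mathbf 1\cdot z$, with $k$ even.

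If the space contained a polynomial of degree at least $2$, taking differences would give one of degree exactly $2$. Its alternating form has rank at least $2$, so further differences would give two independent linear forms. Hence each $\phi$ is affine, and (a) follows.

(b) *The only regular elementary abelian subgroup of $T^*$ is $T$. An element of $G_D$ that induces an affine map of $\bar X$ lies in $\mathcal A$.*

A regular subgroup of $T^*$ is generated by its elements that interchange $E$ and $O$. Such an element outside $T$ has the form $z\mapsto\alpha(z)+w$ with $w\in O$, and it has order $4$. This proves the first statement. If $g$ induces an affine map of $\bar X$, then $gTg^{-1}\le T^*$ by (a). So $g$ normalizes $T$.

(c) *The pointwise stabilizer $L$ of $O$ in $G_D$ is intransitive on $E$.*

Otherwise, for $y\in\widehat D$ with $0<|y|<k$, the average of $\chi_y$ over $L$ is $(\chi_y-\chi_{y+\mathbf 1})/2$. This average lies in $U_D$, which gives (S).

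Suppose first that $G_D$ is primitive. It is not 2-transitive, so it has a normal subgroup $T'$ as in Lemma 11. This subgroup induces translations of $\bar X$. By (a) and (b), $T'=T$, and we are done.

From now on $G_D$ is imprimitive, so it preserves the set of pairs or the partition $\{E,O\}$. For even $k$, the map $\rho$ preserves neither. Hence the last case of Lemma 10 does not occur, and the other cases give two more facts.

(d) *We have $|H|\le(k+1)!<|{\rm GL}_d(2)|$ for $d\ge\max(4,k-2)$.*

(e) *Every 2-subgroup of $\mathcal A$ normalized by $S_k$ lies in $T^*$.*

For (e), pass to $H$. The group $S_k$ is maximal in $S_{k+1}$, and neither has a non-trivial normal 2-subgroup when $k\ge5$.

We next show that *every group $\Gamma$ with $W\le\Gamma\le G_D$ that preserves the set of pairs lies in $\mathcal A$.*

Suppose that $\Gamma$ is primitive on $\bar X$. By (b) and (d), the induced group does not contain ${\rm AGL}(\bar X)$. By Lemma 11 it is affine, and (b) gives $\Gamma\le\mathcal A$.

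Otherwise $k$ is even and $\Gamma$ preserves $\{E,O\}$. The stabilizer $\Gamma^+$ of $E$ is primitive on $\bar E$. Let $M$ be its kernel on the set $\bar O$ of odd pairs. The orbits of $M$ on $O$ have size at most $2$. The orbits of $M\cap L$ on $E$ are blocks of $\Gamma^+$, so by (c) they also have size at most $2$. Thus $M$ is a 2-group.

A non-trivial normal 2-subgroup of a primitive group is its regular elementary abelian socle. So, by Lemma 11, $M$ acts on $\bar E$ by translations. Its elements therefore induce affine maps $z\mapsto z+(1+\mathbf 1\cdot z)w$ of $\bar X$. By (b) and (e), $M\le T^*$. Since $M$ fixes $\bar O$ pointwise, it acts trivially on $\bar X$. Conjugating by an odd translation shows that the kernel of $\Gamma^+$ on $\bar E$ is also trivial on $\bar X$.

Consequently, an element of $\Gamma^+$ that is affine on $\bar E$ normalizes the group of even translations of $\bar X$. Since $\bar E$ is a hyperplane, that element is affine on $\bar X$, and it lies in $\mathcal A$ by (b). By (d), the group induced on $\bar E$ does not contain ${\rm AGL}(\bar E)$. Lemma 11 now gives $\Gamma^+\le\mathcal A$, and so $\Gamma\le\mathcal A$.

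It remains to treat the case where $G_D$ preserves $\{E,O\}$ but not the set of pairs. The stabilizer $G^+$ of $E$ is then primitive on $E$. Indeed, a non-trivial block would be a pair, and conjugating by an odd translation would show that all pairs are permuted. Since $L$ is normal in $G^+$, (c) gives $L=1$. So $G^+$ is faithful on $O$ and, by conjugation, on $E$.

As before, an element of $G^+$ that is affine on $E$ lies in $\mathcal A$. By (d) and Lemma 11, $G^+$ has a normal subgroup $T'$ as in that lemma, and it suffices to show that $T'$ acts on $E$ by translations. For odd $k$, this is part of Lemma 11.

For even $k$, the group $T'$ permutes the pairs in $E$. So it commutes with translation by $\mathbf 1$ on $E$, and hence on $X$ by faithfulness. The centralizer of that translation in $G_D$ contains $W$ and preserves the set of pairs, so it lies in $\mathcal A$. By (e), $T'\le T^*$. Since $\alpha$ fixes $E$ pointwise, $T'$ acts on $E$ by translations. ∎

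**Proof of Theorem 5.** Let $D$ be the weight set. It satisfies condition 1 of Definition 4 by Lemma 2. It satisfies condition 2 because, for even $t$, the map $\rho^\top$ permutes the vectors of weights $1,\dots,t$.

If $k=4$, then $t=2$ and $D=\{0,3,4\}$. None of the four conditions holds, and $G=G^{\rm LP}\cong S_2^4\rtimes S_5$ by Lemma 1 and [1]. So let $k\ge5$.

We first place the exceptions to Lemma 8. An OA$(16,k,2,3)$ with $k\ge7$ is a foldover by Lemma 7, so (F) holds. An OA$(8,k,2,2)$ with $k\ge7$ has $k=7$. Its rows are at mutual distance $4$, so they all have the same parity. Then $J_{y+\mathbf 1}=\pm J_y$, and (S) holds.

*Neither (F) nor (S) holds.* Then $D$ is admissible, and $\rho\in G$ exactly when $t$ is even. The last three lines of the table follow from Lemmas 10 and 12.

*(S) holds and (F) fails.* Here $k-t-1\in D$, so $k\ge2t+2$. Let $D'=D\setminus\{k\}$, regarded as a set of weights in length $k-1$. Condition (S) for $D$ is condition (P) for $D'$. We check that $D'$ is admissible for $(k-1,t)$.

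- Conditions 1 and 2 are inherited from $D$.
- Condition 3 is needed only for $k\ge8$. It then follows from Lemma 8 and $k-1\notin D$.
- Condition (S) for $D'$ would give $t\approx k-1-t\approx t+1$.
- Condition (F) for $D'$ would make $k$ the only odd member of $D$. But for odd $k$, one of $t+1$ and $k-t-1$ is odd.

By Lemmas 10 and 12, $G_{D'}\cong S_2^{k-1}\rtimes S_{k+\varepsilon}$.

In the formula $\mathbf P_D(z,z')=2^{-k}\sum_{y\in\widehat D}\chi_y(z+z')$, group $y$ with $y+\mathbf 1$. This shows that $\mathbf P_D$ is a constant $c$ on $E\times O$, where $c=0$ if $k\in D$ and $c=2^{-k}$ otherwise. It also shows that both diagonal blocks become $\mathbf P_{D'}-c\mathbf 1\mathbf 1^\top$ when the last coordinate is deleted.

Join $z$ and $z'$ if $\mathbf P_D(z,z')\ne c$. The component of $0$ is an $S_k$-invariant subspace of $E$. If it were contained in $\langle\mathbf 1\rangle$, then $\mathbf P_D$ would be a combination of $\mathbf I$, $\mathbf 1\mathbf 1^\top$, and the matrix of translation by $\mathbf 1$. That would give $t-1\approx t+1$. So the components are $E$ and $O$, and $G$ preserves this partition. Hence $G=G_{D'}\wr S_2$.

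*(F) holds.* Then $t+1$ is even, and the vectors of weight $t+1$ span $E$. So the functions in $U_D$ all agree at two distinct points exactly when these points form a pair. Hence $G$ permutes the pairs and contains the transposition of each pair.

Let $\mathbf x$ be a foldover, and let $\mathbf x'$ consist of its rows ending in $0$, with that entry deleted. Then $J_y(\mathbf x)=0$ for odd $|y|$, and $J_y(\mathbf x)=2J_{(y_1,\dots,y_{k-1})}(\mathbf x')$ for even $|y|$. So the solutions, viewed as functions on pairs, are exactly the OA$(N/2,k-1,2,t-1)$. This gives the first line of the table. ∎

## 6. Comparisons with the LP relaxation symmetry group

Taking $N=s^{k-1}$ shows that the lower bound of [10] is attained, outside the exceptional cases observed there.

**Corollary 1.** *If $s=2$ and $k=t+1$, then $G^{\rm LP}=S_{2^t}\wr S_2$. Otherwise $G^{\rm LP}=G(k)^{\rm OD}$ when $s=2$ and $t$ is even, and $G^{\rm LP}=S_s\wr S_k$ in all remaining cases.*

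**Proof.** Use Lemmas 1 and 3, Remark 2, and Theorems 3 and 5. For $s=2$ and $2\le t\le k-2$, the set $\{0,t+1,\dots,k\}$ contains $k-1$ and $k$ but neither $1$ nor $2$. So all four conditions fail. ∎

Thus, for $s\ge3$, integrality creates new symmetries only for OA$(9,4,3,2)$. It creates none in the following two-symbol range.

**Corollary 2.** *If $t$ is even and $t+2\le k\le2t+1$, then $G(N,k,2,t)=G(k)^{\rm OD}$ for every feasible $N$.*

**Proof.** Only the second and third lines of Theorem 5 need to be excluded. Condition (S) forces $k\ge2t+2$. In the third line, $k-t\in D$ and $k$ is even by Lemma 10, so again $k\ge2t+2$. ∎

So the classifications of OA$(160,8,2,4)$ and OA$(176,8,2,4)$ in [10], and of OA$(128,9,2,4)$ in [5], used every symmetry of ILP (2). In other cases the ILP has a much larger group than its relaxation.

**Corollary 3.**

1. *If a Hadamard matrix of order $N\ge8$ exists, then $G(N,N-1,2,2)\cong(S_2^{N-2}\rtimes S_N)\wr S_2$. This group has order $|G^{\rm LP}|^2/2$.*
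2. *If an OA$(N,k,2,3)$ exists with $k\ge5$ and $k>N/3$, then $G^{\rm LP}$ has index at least $2^{2^{k-1}-1}$ in $G(N,k,2,3)$.*

**Proof.** In the first case, distinct rows are at the even distance $N/2$. So all rows of an array have the same parity, and (S) holds. In the second case, (F) holds by Lemma 7. So $|G|\ge2^{2^{k-1}}\cdot2^{k-1}k!$, while $|G^{\rm LP}|=2^kk!$. ∎

The second statement covers OA$(24,k,2,3)$ for $k=9,10,11$ and OA$(32,11,2,3)$, all of which appear in the experiments of [10].

## 7. Conclusion

We found the symmetry group of every feasible OA defining ILP with at least three symbols. For two symbols, we reduced the determination of the group to four properties of the weight set. We also showed that one graph suffices for computing the symmetry group of any feasible rational LP.

For $s=2$, we have not decided which line of Theorem 5 applies for every $N$, $k$, and $t$. In particular, we do not know whether the second, third, or fourth line occurs for odd $t$. We also ran no computational experiments. The transpositions of pairs in case (F) fix every solution, so they do not merge isomorphism classes, but they show that half of the variables can be eliminated. Measuring the effect of these groups on isomorphism pruning is left for future work.
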